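\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\let\geq\geqslant
\let\leq\leqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Fitting a Graph to One-Dimensional Data\\ with a Quadratic Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Daitch, Kelner and Spielman fit an edge-weighted graph to $n$ data
  points by solving a quadratic program.  Cheng, Cheong, Lee and Ren
  proved that $O(n^2)$ time suffices when the points lie on a line.  We
  give a short proof of their theorem.  Replacing a constraint by a
  quadratic penalty reveals whether the constraint can be dropped or
  must be tight, and for one particular strength of the penalty the
  problem splits into two independent parts.  The resulting algorithm
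  precomputes one number per point and eliminates each weight with one
  comparison and one substitution.
\end{abstract}

\section{Introduction}

Graph-based methods for clustering, classification and regression begin
by turning a set of data points into a sparse weighted graph.  Daitch,
Kelner and Spielman~\cite{daitch09} let a single optimization problem
select both the edges and their weights.  Given a set $\{p_1,\dots,p_n\}$
of $n\geq 2$ points in~$\Reals^d$, they ask for weights
$w_{ij}=w_{ji}\geq 0$, with $w_{ii}=0$, that minimize the \emph{quality
measure}
\[
Q=\sum_{i=1}^n \|v_i\|^2, \qquad\text{where}\qquad
v_i=\sum_{j=1}^n w_{ij}(p_j-p_i),
\]
subject to one constraint per point:
\[
\sum_{j=1}^n w_{ij}\geq 1 \qquad\text{for $1\leq i\leq n$}.
\]
The pairs of positive weight are the edges of the graph.

Cheng, Cheong, Lee and Ren~\cite{cheng18} solved the case $d=1$ in
$O(n^2)$ time on a Real RAM.  They first show that the graph may be
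taken to be the path through the sorted points, and then apply dynamic
programming to the optimal cost of a prefix of this path, viewed as a
function of its last weight.  The bulk of their proof is an induction on
the derivatives~$R_i$ of these functions.  It expresses $R_{i+1}$ in
terms of $R_i$ and~$R_i^{-1}$, and establishes continuity, piecewise
linearity and a lower bound on the slopes.  As their experiments suggest
that $R_i$ can have exponentially many pieces, they go on to design an
implicit representation, which answers three kinds of queries by
multiplying $3\times 3$ matrices.

We prove the same theorem without these functions.  What has to be found
is the set of constraints that are \emph{tight}, that is, hold with
equality at the optimum.  This set depends on the spacing of the points.
For the points $0,1,2,3,4$, the optimal weights along the path are
$1,1,1,1$, and only the two outer constraints are tight.  For the points
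$0,1,11,21,22$, they are $\frac52,\frac12,\frac12,\frac52$, and only the
middle constraint is tight.

Consider a point whose two path edges have lengths $\alpha,\beta$ and
weights $s,t$.  These weights interact through the term
$(\beta t-\alpha s)^2$ of~$Q$ and through the constraint $s+t\geq 1$.
Delete the constraint and add the penalty $\alpha\beta(s+t-1)^2$ to the
objective.  The terms in~$st$ cancel, so the two sides of the point no
longer interact at all.  Nevertheless, the sign of $s+t-1$ at the new
optimum tells us whether the original constraint can be dropped or must
be tight.  Our proof consists of applying this test repeatedly.

The reduction to a path is due to Cheng et al., and we reprove it with
an explicit formula in place of their exchange argument.  We also keep
their schedule of one linear-time backward pass per prefix.  Our
thresholds~$\theta_k$ agree with their numbers~$w_k^{\bowtie}$ where
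those are defined, and our two substitutions correspond to their two
matrices.  (G\"artner and Sprecher~\cite{gartner11} likewise work through
the prefixes to solve tridiagonal P-matrix linear complementarity
problems.)  Quadratic penalties go back to Courant~\cite{courant43}, and
eliminating a variable by means of a violated constraint is familiar from
Seidel's linear programming algorithm~\cite{seidel91}.  The new
ingredient is the penalty that splits the problem.  It replaces both the
analysis of the functions~$R_i$ and the data structure for them.  No
result from these papers is assumed below.

\section{A penalized quality measure function}

For $n=2$ the answer is $w_{12}=1$, so let $n\geq 3$.  After sorting, we
have $p_1<p_2<\dots<p_n$.  For $1\leq i<n$, let $d_i=p_{i+1}-p_i$ and
write $w_i$ for the weight of the edge $p_ip_{i+1}$.  Put
$w_0=w_n=d_0=d_n=0$.  If all other edges have weight zero, the quality
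measure is
\[
Q(w)=\sum_{i=1}^{n}(d_iw_i-d_{i-1}w_{i-1})^2 .
\]
The \emph{path problem} is to minimize $Q(w)$ over $w\in\Reals^{n-1}$
subject to
\[
w_{i-1}+w_i\geq 1 \quad\text{for $1\leq i\leq n-2$},
\qquad\text{and}\qquad w_{n-1}\geq 1 .
\]
We have deliberately omitted the sign constraints and the constraint
at~$p_{n-1}$.

\begin{lemma}
  \label{lem:path}
  If $w$ solves the path problem, then giving each edge $p_ip_{i+1}$ the
  weight~$|w_i|$, and every other edge the weight zero, yields an
  optimal set of weights.
\end{lemma}
\begin{proof}
  These weights are feasible, since $|w_{i-1}|+|w_i|\geq 1$ for
  $i\leq n-2$, and the last edge alone suffices for $p_{n-1}$ and~$p_n$.
  Their quality measure is at most~$Q(w)$, because
  $\bigl||x|-|y|\bigr|\leq|x-y|$.

  Now take any feasible weights~$w'_{ij}$, and define
  \[
  y_k=\sum_{i\leq k<j}w'_{ij}\,\frac{p_j-p_i}{d_k}
  \quad\text{for $1\leq k<n$}, \qquad y_0=y_n=0 .
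  \]
  Each fraction is at least one, and each edge at~$p_k$ occurs in
  $y_{k-1}$ or in~$y_k$.  Thus $y_{k-1}+y_k\geq 1$ for $1\leq k\leq n$,
  and $y$ is feasible for the path problem.  In $d_ky_k-d_{k-1}y_{k-1}$
  the edges passing over~$p_k$ cancel, leaving $\sum_j w'_{kj}(p_j-p_k)$.
  So the weights~$w'_{ij}$ have quality measure $Q(y)\geq Q(w)$.
\end{proof}

Recall that a strictly convex quadratic function has exactly one
minimizer on every non-empty closed convex set.  The next lemma is an
elementary fact about such minimizers: a penalty of any strength tells
us what to do with a constraint.

\begin{lemma}
  \label{lem:penalty}
  Let $\Phi$ be a strictly convex quadratic function, $\sigma$ an affine
  function, $K$ a closed convex set, and $\rho\geq 0$.  Suppose that $w$
  minimizes~$\Phi$ on~$K$ subject to $\sigma\geq 0$, and that $u$
  minimizes $\Phi+\rho\sigma^2$ on~$K$.
  \begin{itemize}
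  \item[(i)] If $\sigma(u)\geq 0$, then $w$ minimizes~$\Phi$ on all of~$K$.
  \item[(ii)] If $\sigma(u)<0$, then $\sigma(w)=0$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Let $z$ minimize~$\Phi$ on~$K$.  We claim that $\sigma(z)$ and
  $\sigma(u)$ have the same sign.  This is clear if $z=u$.  Otherwise
  $\Phi(z)<\Phi(u)$, so by convexity $\Phi$ has a negative derivative
  at~$u$ in the direction $z-u$.  The derivative of $\Phi+\rho\sigma^2$
  in this direction is non-negative, so that of $\rho\sigma^2$ is
  positive:
  \[
  2\rho\,\sigma(u)\bigl(\sigma(z)-\sigma(u)\bigr)>0 .
  \]
  Hence $\sigma(u)\sigma(z)>\sigma(u)^2\geq 0$, which proves the claim.

  In case~(i) we get $\sigma(z)\geq 0$, and so $w=z$.  In case~(ii) we
  get $\sigma(z)<0\leq\sigma(w)$, so the segment~$zw$ contains a
  point~$x$ with $\sigma(x)=0$.  Since $\Phi(z)\leq\Phi(w)$, convexity
  gives $\Phi(x)\leq\Phi(w)$, and so $x=w$ by uniqueness.
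\end{proof}

We apply the lemma to subproblems on prefixes of the path.  For
$1\leq k\leq n-2$, let
\[
E_k=\sum_{i=1}^{k}(d_iw_i-d_{i-1}w_{i-1})^2, \qquad
K_k=\{\,w\in\Reals^k \mid w_{i-1}+w_i\geq 1 \text{ for } 1\leq i\leq k\,\}.
\]
An \emph{end cost} is a polynomial $f(t)=at^2-2bt+c$ with $a\geq 0$.  It
defines the subproblem
\[
\Pi_k(f):\qquad \text{minimize } E_k+f(w_k) \text{ on } K_k .
\]
Since $w_0=0$, the sum of squares~$E_k$ vanishes only when
$w_1=\dots=w_k=0$.  The objective is therefore strictly convex, and
$\Pi_k(f)$ has a unique solution.

One end cost plays a special role.  For $1\leq k\leq n-3$, let
\[
\rho_k=d_kd_{k+1}, \qquad r_k(s)=d_k^2s^2+\rho_k(s-1)^2,
\]
and define the \emph{threshold}~$\theta_k$ to be the value of~$w_k$ in
the solution of~$\Pi_k(r_k)$.  This one number allows us to eliminate
$w_{k+1}$ from $\Pi_{k+1}(f)$ for every~$f$.

\begin{theorem}
  \label{thm:step}
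  Let $1\leq k\leq n-3$, and let $f(t)=at^2-2bt+c$ be an end cost.  Put
  \[
  \tau=\frac{\rho_k+b}{d_{k+1}^2+\rho_k+a}, \qquad
  \ell(s)=\begin{cases}
    (\rho_ks+b)/(d_{k+1}^2+a) & \text{if $\theta_k+\tau\geq 1$},\\
    1-s & \text{otherwise}.
  \end{cases}
  \]
  Then $g(s)=(d_{k+1}\ell(s)-d_ks)^2+f(\ell(s))$ is an end cost, and the
  solution of~$\Pi_{k+1}(f)$ is the solution of~$\Pi_k(g)$ extended by
  $w_{k+1}=\ell(w_k)$.
\end{theorem}
\begin{proof}
  As $\ell$ is affine, $g$ is a convex polynomial of degree at most two,
  that is, an end cost.  Write $s=w_k$ and $t=w_{k+1}$.  The problem
  $\Pi_{k+1}(f)$ is to minimize
  \[
  \Phi=E_k+(d_{k+1}t-d_ks)^2+f(t)
  \]
  on $K=K_k\times\Reals$ subject to $\sigma=s+t-1\geq 0$.  When we add
  $\rho_k\sigma^2$, the terms in~$st$ cancel:
  \[
  \Phi+\rho_k\sigma^2
  =\bigl[E_k+r_k(s)\bigr]
  +\bigl[d_{k+1}^2t^2+\rho_k(t-1)^2+f(t)\bigr]-\rho_k .
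  \]
  The first bracket involves only $w_1,\dots,w_k$ and the second
  only~$t$, so on~$K$ they are minimized independently.  The first gives
  $s=\theta_k$ and the second gives $t=\tau$.  Hence the minimizer~$u$
  has $\sigma(u)=\theta_k+\tau-1$.

  If $\theta_k+\tau\geq 1$, then by Lemma~\ref{lem:penalty}(i) the
  solution of~$\Pi_{k+1}(f)$ minimizes~$\Phi$ on all of~$K$.  It thus
  satisfies $\partial\Phi/\partial t=0$, which is the equation
  $t=\ell(s)$.  Otherwise, by Lemma~\ref{lem:penalty}(ii), it satisfies
  $t=1-s=\ell(s)$, and all points of~$K$ with this property are
  feasible.  In both cases, the solution is the minimizer of~$\Phi$
  among the points of~$K$ with $t=\ell(s)$.  At these points
  $\Phi=E_k+g(s)$, which is the objective of~$\Pi_k(g)$.
\end{proof}

\section{The algorithm}

As in~\cite{cheng18}, we work in the Real-RAM model, so an arithmetic
operation or a comparison has unit cost.  An end cost is stored as its
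list of coefficients.

\subsection{Subproblems and thresholds}

The only constraint of $\Pi_1(f)$ is $w_1\geq 1$, so for
$f(t)=at^2-2bt+c$ its solution is
\[
w_1=\max\{1,\; b/(d_1^2+a)\}.
\]
If $\theta_1,\dots,\theta_{k-1}$ are known, we can solve any
subproblem~$\Pi_k(f)$ in $O(k)$ time and space.  We apply
Theorem~\ref{thm:step} $k-1$ times, at constant cost each, solve the
remaining problem for~$w_1$, and recover $w_2,\dots,w_k$ from the affine
functions~$\ell$ found on the way.

In particular, solving $\Pi_k(r_k)$ gives $\theta_k$ from the earlier
thresholds in $O(k)$ time.  We can thus compute
$\theta_1,\dots,\theta_{n-3}$, in this order, in $O(n^2)$ time.

\subsection{The optimal weights}

It remains to treat the last constraint.  With $s=w_{n-2}$ and
$t=w_{n-1}$, the path problem is to minimize the strictly convex function
\[
Q=E_{n-2}+(d_{n-1}t-d_{n-2}s)^2+d_{n-1}^2t^2
\]
on $K_{n-2}\times\Reals$ subject to $t\geq 1$.  We first ignore this
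constraint.  The best~$t$ is then $d_{n-2}s/(2d_{n-1})$, and substituting
it leaves $\Pi_{n-2}(f)$ with $f(s)=\frac12 d_{n-2}^2s^2$.  If its
solution gives $t\geq 1$, we are done.  If not, then
Lemma~\ref{lem:penalty}(ii) with $\rho=0$ and $\sigma=t-1$ shows that
$t=1$ at the optimum, and we find the other weights by solving
$\Pi_{n-2}(f)$ with $f(s)=(d_{n-1}-d_{n-2}s)^2$.

So at most two further subproblems solve the path problem, and by
Lemma~\ref{lem:path} the absolute values of its solution are optimal
weights.  Sorting takes $O(n\log n)$ time, the thresholds take $O(n^2)$
time, and this last step takes $O(n)$ time.  We have proved the theorem
of Cheng et al.

\begin{theorem}
  \label{thm:main}
  For any set of $n\geq 2$ points on a line, feasible weights that
  minimize the quality measure~$Q$ can be found in $O(n^2)$ time and
  $O(n)$ space in the Real-RAM model.
\end{theorem}

\section{Conclusion}

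The quadratic time bound follows from two facts: a quadratic penalty
does not move a minimizer across the penalized constraint, and the
penalty of strength $d_kd_{k+1}$ cuts the path at~$p_{k+1}$.

For sorted points, everything except the computation of the thresholds
takes linear time.  Any faster way to find these $n-3$ numbers would
therefore improve the bound, and we do not know whether one exists.  Our
argument also relies on each constraint involving at most two weights,
so it does not directly extend to higher dimensions.

\end{document}
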